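# Mixed-Integer Feasibility for Transposed Network Matrices: An Excluded-Minor Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be a graph, $I$ a set of marked edges, and $b=(b^-,b^+)$ a vector of bounds whose finite entries are multiples of $1/k$. We study the set
$$X(G,b,I)=\{x\in\mathbb R^V:\ b^-_{uv}\le x_v-x_u\le b^+_{uv}\ (uv\in E),\ \ x_v-x_u\in\mathbb Z\ (uv\in I)\}.$$
Every mixed-integer set whose matrix is the transpose of a network matrix has this form. We determine the complexity of deciding whether it is nonempty, for every class of marked graphs closed under deletion, contraction and removal of marks. If the class contains all planar marked graphs, the problem is NP-complete already for half-integral $b$. For every other class it is solvable in time polynomial in $k$ and the input length.

## 1 Introduction

A *marked graph* is a pair $(G,I)$, where $G=(V,E)$ is a loopless graph, possibly with parallel edges, and $I\subseteq E$. Each edge has a fixed orientation, which only determines signs. Given a positive integer $k$ and bounds $b^-_e\in\frac1k\mathbb Z\cup\{-\infty\}$, $b^+_e\in\frac1k\mathbb Z\cup\{+\infty\}$, we ask whether some $x\in\mathbb R^V$ satisfies
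$$\begin{aligned} b^-_{uv}\le x_v-x_u&\le b^+_{uv} && uv\in E,\\ x_v-x_u&\in\mathbb Z && uv\in I.\end{aligned}\tag{1}$$
We denote the set of solutions by $X(G,b,I)$.

If $A^\top$ is a network matrix, the variables of a system $Az\ge d$ are the differences $x_v-x_u$ on the edges of a spanning tree of some graph, and the entries of $Az$ are the differences on the other edges. So the system, with any of its variables restricted to be integer, is of the form (1). Conversely, for connected $G$ we recover such a matrix from a spanning tree that contains a maximal forest of marked edges.

In Section 2 we give a dynamic program along shortest paths, and in Section 3 we show when it applies to graphs on surfaces. Section 4 decomposes a general marked graph, and Section 5 assembles the algorithm. Section 6 contains the hardness results.

### 1.1 The Main Result

A *minor* of a marked graph is obtained by deleting nodes and edges, contracting edges (discarding loops), and removing marks. In (1) these operations drop constraints, fix differences, and relax integrality.

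**Theorem 1.** *Let $\mathcal C$ be a minor-closed class of marked graphs.*

*(i) If some planar marked graph is not in $\mathcal C$, there is an algorithm that, for $(G,I)\in\mathcal C$, finds a point of $X(G,b,I)$ or reports that there is none, in time polynomial in $k$ and the binary length of the input.*

*(ii) Otherwise, deciding whether $X(G,b,I)\neq\emptyset$ for $(G,I)\in\mathcal C$ is NP-complete for every fixed $k\ge2$.*

The degree of the polynomial in (i) depends on $\mathcal C$. The hypothesis restricts only the position of the marks: $G$ may contain large cliques, and the number of integer variables is unbounded.

For example, (i) applies to arbitrary graphs in which a bounded number of nodes meet all marked edges. It also applies to plane graphs in which a bounded number of nodes and faces are incident with all marked edges. By duality, it then applies to mixed-integer circulations in such plane graphs.

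Theorem 1 concerns feasibility, and counts $k$ in unary. We show in Section 6 that, unless P = NP, part (i) extends neither to linear optimization nor to $k$ given in binary.

### 1.2 Finite Domains

The following is the proximity argument of Cook, Gerards, Schrijver and Tardos [5], in our setting.

**Observation 2.** *Let $x^*\in\frac1k\mathbb Z^V$ satisfy the inequalities in (1). If $X(G,b,I)\ne\emptyset$, it contains a point $x\in\frac1k\mathbb Z^V$ with $0\le x_v-x^*_v\le|V|$ for all $v$.*

*Proof:* Take a solution $x$. Fixing its differences on $I$ leaves a totally unimodular system with bounds in $\frac1k\mathbb Z$, so we may assume $kx$ is integral. Translate $x$ so that $\min_v(x_v-x_v^*)=0$. If two consecutive values of $x-x^*$ differ by at least 1, subtract 1 from $x$ on all nodes above this gap. Each difference $x_v-x_u$ that changes moves by 1 towards $x^*_v-x^*_u$ without passing it, so $x$ remains a solution. Repeat until no such gap is left. □

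A set of vectors is a *lattice* if it is closed under componentwise minimum $\wedge$ and maximum $\vee$. The empty set is allowed. For $r\ge2$, let $\Gamma_r$ be the $r\times r$ grid with all edges marked. We prove the following more general statement.

**Theorem 3.** *For every $r$, the following problem is solvable in polynomial time. We are given a marked graph $(G,I)$ with no $\Gamma_r$ minor, finite sets $D_v\subseteq\mathbb Q$ for $v\in V$, and explicitly listed relations $R_e\subseteq D_u\times D_v$ for $e=uv\in E$, where $R_e$ is a lattice whenever $e\notin I$. Decide whether some $x\in\prod_v D_v$ satisfies $(x_u,x_v)\in R_e$ for all $e=uv\in E$.*

Theorem 1(i) follows. Every planar graph is a minor of a grid, so $\mathcal C$ excludes some $\Gamma_r$. Compute $x^*$ as in Observation 2 by shortest paths, or find that none exists, and let $D_v=x^*_v+\frac1k\{0,\dots,k|V|\}$. Bounds on a difference define a lattice, so Theorem 3 applies. A solution is found by fixing one variable at a time.

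### 1.3 The Motivation

Conforti, Di Summa, Eisenbrand and Wolsey [3] proved that mixed-integer feasibility is NP-complete for network matrices with half-integral right-hand sides. Conforti, Gerards and Zambelli [4] raised the possibility that transposes of network matrices give tractable problems. They described the convex hull of the half-integral mixed-integer vertex covers of a bipartite graph.

After changing signs on one side of the bipartition, those covers are sets (1) in which all marked edges meet one node, the origin. The same holds for the sets with two nonzeros per row studied in [3]. This case is tractable for all rational data. Leiserson and Saxe [18] decided feasibility, and Zambelli [26] recently gave a strongly polynomial optimization algorithm.

With arbitrary marks, (1) contains the periodic event scheduling problem, which is NP-complete [25]. So the question is which positions of the integer variables are tractable. Part (ii) of Theorem 1 adapts Odijk's reduction from coloring to periodic scheduling [22]. Our main contribution is part (i).

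Theorem 3 contains two classical tractable cases: bounded treewidth [10] (see [19] for periodic scheduling), and lattice constraints [17]. Neither of them covers a large grid whose boundary edges are marked. There our algorithm uses separators that depend on the unknown solution. This idea comes from the Voronoi separators of Marx and Pilipczuk [20] for planar facility location. We show that such separators exist for arbitrary lattice constraints, and that an excluded marked grid bounds their complexity.

Related decompositions are used by Gollin and Wiederrecht [12] for graphs with excluded odd minors, and by McFarland [21] for pure integer programs. Gorsky, Protopapas and Wiederrecht [13] describe the graphs that exclude a grid with all *nodes* marked. Marking nodes would not suffice here, since in the sets of [4] every node may be an end of a marked edge.

## 2 Root Paths

A *system* consists of a set $Y$ of variables with finite domains $D_v\subseteq\mathbb Q$, and of constraints. Each constraint is an explicitly listed relation on a subset of $Y$, its *scope*. The *graph* $P$ of the system joins two variables if they lie in a common scope. We use the following known facts [1,17].

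**Observation 4.** *Relations on one variable are lattices. The solutions of a system of lattice constraints form a lattice, and so do their restrictions to any set of variables. A lattice on at least two variables is determined by its projections on pairs. The least solution of a system of lattice constraints, if there is one, can be found in polynomial time.*

*Proof:* The first two statements are immediate. If $z^{uv}$ lies in a lattice and agrees with $x$ on $u,v$, for all $u,v$, then $x=\bigvee_u\bigwedge_v z^{uv}$ lies in it too. For the last statement we may thus assume that all scopes have size at most two. Repeatedly delete any value that some constraint no longer supports. If no domain becomes empty, the smallest remaining values form the least solution. □

Let $S\subseteq Y$. An *$S$-forest* is a spanning forest of $P$ in which each tree contains exactly one node of $S$, its *root*. A *root path* is a path of the forest from a node to its root. We say that $(P,S)$ is *$w$-thin* if, for every $S$-forest, $P$ has a tree-decomposition in which every bag is a union of at most $w$ root paths.

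**Theorem 5.** *For fixed $w$, solvability of a system can be decided in polynomial time if its graph $P$ is connected and we are given a set $S$ such that $(P,S)$ is $w$-thin and $S$ contains the scope of every constraint that is not a lattice.*

By Observation 4 we may assume $S\neq\emptyset$. A *labelled path* is a path of $P$ with a value for each of its nodes.

**Lemma 6.** *One can compute in polynomial time a list of labelled paths with the following property. If the system is solvable, there are a solution $\bar x$ and an $S$-forest such that every root path, labelled by $\bar x$, is in the list.*

*Proof:* Let $\mathcal L$ be the set of solutions of the lattice constraints. We may assume $\mathcal L\ne\emptyset$. Shrink each $D_v$ to the projection of $\mathcal L$, and for each edge $uv$ of $P$ let $L_{uv}$ be the projection of $\mathcal L$ on $(u,v)$. By Observation 4 these can be computed, and together they define $\mathcal L$.

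We first measure all variables on a common scale. For each pair $(v,a)$ with $a\in D_v$, compute the least element of $\mathcal L$ with value $a$ at $v$. List these vectors as $m^1,\dots,m^N$ by nondecreasing coordinate sum, and put $z^i=m^1\vee\dots\vee m^i$. Then $z^1\le\dots\le z^N$ lie in $\mathcal L$.

If $m^i$ belongs to $(v,a)$, then $z^i_v=a$. Indeed, if $m^j_v>a$, then $m^i\wedge m^j$ has value $a$ at $v$. Hence $m^i\le m^j$ and $m^i\neq m^j$, so $j>i$. Thus the chain takes every value of every variable.

For each ordered pair of adjacent nodes define
$$g_{uv}(i)=\max\{j:\ z^j_v\le a\text{ for some }(z^i_u,a)\in L_{uv}\}.$$
We have $g_{uv}(i)\ge i$, and $g_{uv}$ is nondecreasing because $L_{uv}$ is closed under $\vee$. Closure under $\wedge$ gives
$$(z^i_u,z^j_v)\in L_{uv}\iff j\le g_{uv}(i)\ \text{ and }\ i\le g_{vu}(j).\tag2$$

Next we make these maps strictly increasing. With $\varepsilon=1/(N+1)$ and $1\le y<N+1$, let
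$$f_{uv}(y)=(1-\varepsilon)\bigl(g_{uv}(\lfloor y\rfloor)+1\bigr)+\varepsilon y .$$
Then $f_{uv}$ is strictly increasing, $f_{uv}(y)>y$, and
$$g_{uv}(\lfloor y\rfloor)<f_{uv}(y)<g_{uv}(\lfloor y\rfloor)+1.\tag3$$

Read $f_{uv}(y)$ as the time of arrival at $v$ when leaving $u$ at time $y$. For $s\in S$ and $i\in\{1,\dots,N\}$, let $d_{s,i}(v)$ be the earliest arrival at $v$ when leaving $s$ at time $i$. Dijkstra's algorithm applies to such maps [7]. It computes these numbers, whose denominators divide $(N+1)^{|Y|}$, and a spanning tree $T_{s,i}$ whose paths from $s$ attain them.

The list contains, for all $s,i,v$, the path of $T_{s,i}$ from $s$ to $v$, with each node $u$ labelled $z_u^{\lfloor d_{s,i}(u)\rfloor}$.

Let $x$ be a solution. Choose indices $\tau_v$ with $z_v^{\tau_v}=x_v$, and put
$$y_v=\min_{s\in S}d_{s,\tau_s}(v),\qquad \bar x_v=z_v^{\lfloor y_v\rfloor}.$$
By (2) and (3), $y\ge\tau_u$ implies $f_{uv}(y)>\tau_v$. Hence $d_{s,\tau_s}(v)>\tau_v$ for $v\ne s$. So for $s\in S$ we have $y_s=\tau_s$, and only $s$ attains this minimum. Thus $\bar x$ agrees with $x$ on $S$. Moreover $y_v\le f_{uv}(y_u)$ for all adjacent $u,v$, so $\bar x\in\mathcal L$ by (2) and (3). Therefore $\bar x$ is a solution.

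Order $S$, and assign each $v$ to the first $s$ that attains $y_v$. Let $u$ lie on the path of $T_{s,\tau_s}$ from $s$ to $v$. A source that reaches $u$ earlier than $s$ does also reaches $v$ earlier, by strict monotonicity. A source that ties with $s$ at $u$ is no later at $v$. Hence $u$ is assigned to $s$ as well. So the nodes assigned to $s$ form a subtree of $T_{s,\tau_s}$ containing $s$, and these subtrees form the required forest. □

*Proof of Theorem 5.* We use a dynamic program over candidate bags, as in [2]. A *state* is a partial assignment that is the union of at most $w$ listed paths agreeing on their common nodes, and that satisfies every constraint whose scope it covers. There are polynomially many states.

Let $\alpha$ be a state defined on $X$, and let $C$ be a component of $P-X$, with set of neighbors $N(C)$. By induction on $|C|$, call $(\alpha,C)$ *good* if there is a state $\alpha'$, defined on a set $X'$, such that

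- $X'$ contains $N(C)$ and meets $C$, and $\alpha'$ agrees with $\alpha$ on $N(C)$;
- $(\alpha',C')$ is good for every component $C'$ of $P-X'$ contained in $C$.

We compute all good pairs, and accept if $(\emptyset,Y)$ is good.

If $(\alpha,C)$ is good, the values on $N(C)$ extend to $C$ so that all constraints meeting $C$ hold. This follows by induction, because the scope of such a constraint is a clique, and so lies in $X'$ or meets exactly one $C'$. Hence only solvable systems are accepted.

Conversely, take $\bar x$ and the forest from Lemma 6, and a tree-decomposition given by thinness. The restriction of $\bar x$ to any bag is a state. Let $C$ be connected, with $N(C)$ contained in a bag. The bags meeting $C$ form a subtree, as do the bags containing any given node of $N(C)$. These subtrees pairwise intersect, so by the Helly property some bag $X'$ contains $N(C)$ and meets $C$. By induction on $|C|$, every pair $(\bar x|_X,C)$ in which $X$ is a bag or is empty is good. □

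## 3 Graphs on Surfaces

A graph is *$h$-nearly embeddable* if it is a subgraph of a graph $P_0\cup P_1\cup\dots\cup P_q$, $q\le h$, of the following kind.

- $P_0$ is drawn in a surface of Euler genus at most $h$.
- The *vortices* $P_1,\dots,P_q$ are pairwise disjoint, and correspond to pairwise disjoint closed discs of the surface.
- The disc of $P_i$ meets the drawing exactly in the nodes $u_1,\dots,u_m$ common to $P_0$ and $P_i$, which lie on its boundary in this order. Furthermore, $P_i$ has a path-decomposition $X_1,\dots,X_m$ with $u_j\in X_j$ and $|X_j|\le h$.

We need the following form of a theorem of Fomin, Golovach and Thilikos [9]. They state it as a contraction onto a triangulated grid, for graphs that exclude a fixed apex graph as a minor. Graphs of Euler genus at most $h$ exclude the apex graph $K_{3,2h+3}$. All distances in $\mathbb Z^2$ are in the maximum norm.

**Theorem 7 ([9]).** *For all $h,L$, every connected graph of Euler genus at most $h$ and of sufficiently large treewidth has a map $\phi$ from its nodes onto $\{1,\dots,L\}^2$ with the following properties. The preimage of every connected subset of the grid is connected. The images of adjacent nodes are at distance at most 1, or both lie on the boundary of the grid.*

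Let $Y\subseteq V(G)$. A *family of gadgets on $Y$* is a family of connected subgraphs $H_j$ of $G$, with *scopes* $A_j=V(H_j)\cap Y$, such that

- distinct gadgets have only nodes of $Y$ in common;
- any two nodes of $A_j$ are joined by a path of $H_j$ with no inner node in $Y$.

A gadget is *active* if one such path, between distinct nodes, contains a marked edge. The *incidence graph* of the family joins each gadget to the nodes of its scope. As before, $P$ is the graph on $Y$ that joins two nodes if they lie in a common scope.

**Lemma 8.** *For all $r,h$ there is a $w$ with the following property. Let $(G,I)$ have no $\Gamma_r$ minor, and consider a family of gadgets on $Y$ whose incidence graph is 2-connected and whose graph $P$ is $h$-nearly embeddable. Suppose $S\subseteq Y$ contains all vortex nodes in $Y$, and every other node of $S$ lies in an active gadget. Then $(P,S)$ is $w$-thin.*

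*Proof:* Let $F$ be an $S$-forest. Every edge of $F$ has an end that is not a vortex node, and so belongs to $P_0$.

*Step 1: Cutting along the forest.* Start from $P\cap P_0$. In the disc of each vortex, draw the path $u_1,\dots,u_m$ and a new *center* adjacent to all $u_j$. Add a small loop at every node, and call the result $P^+$. Regard each node of $P^+$ outside $Y$ as a one-node rooted tree. Together with the trees of $F$ that lie in $P^+$, these partition $V(P^+)$. A tree is *special* if its root is a vortex node or a center.

Enclose the trees in disjoint thin discs. Each non-forest edge of $P^+$ crosses the boundary of such a disc once near each of its ends. Place a node at each crossing, and call it a *copy* of that end. The loops ensure that every node has a copy.

Let $K$ be the graph on the copies formed by the boundaries of the thin discs and the parts of the non-forest edges outside them. For every node $v$, the copies of $v$ and of its descendants are consecutive on a boundary. Hence they induce a connected subgraph of $K$.

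Let $t$ be the treewidth of $K$. In a tree-decomposition of width $t$, replace each copy by the root path of its original. By the previous remark, the result is a tree-decomposition of $P^+$.

Now add $X_j$ to each bag containing $u_j$, for all vortices, as in [14]. Since $u_1,\dots,u_m$ is a path of $P^+$, the bags containing any given node still form a subtree. After deleting the nodes outside $Y$ we have a tree-decomposition of $P$. All vortex nodes are roots, so each bag is a union of at most $(t+1)(h+1)$ root paths. It remains to bound $t$ in terms of $r$ and $h$.

*Step 2: Coordinates.* Inside each thin disc add a *hub* adjacent to all copies on its boundary. The hub and these copies form the *wheel* of the tree. The resulting graph is still drawn in the surface. If $t$ is large enough, one of its components has a map $\phi$ as in Theorem 7, with $L$ as large as we wish.

Every node of a special wheel is at most four edges away from the hub of one of the at most $h$ centers. Take $h+1$ squares of side $100r$ in the grid, at distance more than 10 from each other and from the boundary. For one of them, say $\Omega$, the set $\phi^{-1}(\Omega)$ meets no special wheel.

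For $v\in Y$, let $\psi(v)$ be the image under $\phi$ of the hub of its tree, whenever this is defined. For $B\subseteq\Omega$, let $U(B)$ be the union of the node sets of the trees whose wheels meet $\phi^{-1}(B)$. Let $H(B)$ be the union of the gadgets that meet $U(B)$. Then the following hold.

(a) *If $\psi(v)\in B$, then $v\in U(B)$. If $v\in U(B)$, then $\psi(v)$ is within distance 1 of $B$, and $\|\psi(v')-\psi(v)\|\le3$ for every neighbor $v'$ of $v$ in $P$.* Indeed, $v$ is not a vortex node, so $vv'$ is an edge of $P^+$, and the two hubs are at most three edges apart.

(b) *If $B$ is connected, so is $H(B)$.* Indeed, $\phi^{-1}(B)$ is connected and avoids the special wheels, so $U(B)$ is connected in $P$.

(c) *If $B$ and $B'$ are at distance more than 8, then $H(B)$ and $H(B')$ are disjoint.* Otherwise they share a node $v\in Y$, and by (a) the point $\psi(v)$ is within distance 4 of both sets.

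(d) *For every $p\in\Omega$, some active gadget meets $U(\{p\})$.* Indeed, this set contains a root that is not a vortex node.

*Step 3: A marked grid.* Choose an $r\times r$ array of points with spacing 100, centered in $\Omega$. Around each point take the *cross* consisting of four axis-parallel arms of length 30. For neighboring crosses $B,B'$, let $o$ be the point midway between them, and let $Q=\{p:\|p-o\|\le20\}$ be their *box*. It contains one tip of each of the two crosses.

*Claim. $H(Q)$ contains a path from $H(B)$ to $H(B')$ that has a marked edge and has no inner node in $H(B)\cup H(B')$.*

*Proof of claim.* By (d), a gadget meeting $U(\{o\})$ contains a path $\Pi$ that joins two nodes of $Y$ and has a marked edge $e$. By (c), $\Pi$ avoids $H(B)$ and $H(B')$. In $H(B\cup Q\cup B')$, contract $H(B)$ and $H(B')$ to nodes $b$ and $b'$. We need two disjoint paths from the ends of $e$ to $\{b,b'\}$. If there are none, Menger's theorem gives a node $c$ that meets every path from an end of $e$ to $\{b,b'\}$.

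Let $\Lambda,\Lambda'$ be the segments from $o$ to the two tips. The graph $H(\Lambda)$ is connected, contains $e$, meets $H(B)$ and avoids $H(B')$. The symmetric statement holds for $H(\Lambda')$. Hence $c\notin\{b,b'\}$, and $c$ lies in $H(\{p\})\cap H(\{p'\})$ for some $p\in\Lambda$, $p'\in\Lambda'$. By (c), $\|p-o\|\le\|p-p'\|\le8$.

Let $O$ be the set of points at distance between 17 and 20 from $o$. Then $H(O)$ is connected, meets $H(B)$, and avoids $c$. For a contradiction, it suffices to reach $H(O)$ from an end of $e$ within $H(Q)-c$.

One component of $\Pi-e$ avoids $c$. It leads to a node $a\in Y$ with $\|\psi(a)-o\|\le4$. Delete from the incidence graph the node $c$ if $c\in Y$, and the unique gadget containing $c$ otherwise. The rest is connected, so it contains a path from $a$ to $U(B)$.

Follow this path up to the first $v\in Y$ with $\|\psi(v)-o\|\ge17$. By (a), such a node exists, it belongs to $U(O)$, and all gadgets used on the way belong to $H(Q)$. Crossing each of these gadgets by a path with no inner node in $Y$ avoids $c$. This proves the claim.

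Any two crosses, any two boxes, and any box and cross that do not meet are at distance at least 10. By (b) and (c), the graphs $H(B)$ of the crosses are disjoint and connected, and the paths given by the claim meet each other nowhere and meet these graphs only at their own ends. Contract each $H(B)$, and contract each path to one marked edge. This gives a $\Gamma_r$ minor, a contradiction. □

## 4 The Decomposition

The *adhesion sets* of a tree-decomposition are the intersections of adjacent bags. The *torso* of a bag is the graph it induces, with each of its adhesion sets made into a clique.

A *separation* of a graph $H$ is a pair $(A,B)$ of sets with union $V(H)$ and no edge between $A\setminus B$ and $B\setminus A$. Its *separator* is $A\cap B$, and its *order* is $|A\cap B|$. A *clique model* is a family of disjoint, connected, pairwise adjacent *branch sets*. It is *rooted at $X$* if it has $|X|$ branch sets, each containing one node of $X$.

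We use two theorems of Robertson and Seymour, and their polynomial algorithm for finding a fixed minor [23].

**Theorem 9 ([24]; for the algorithm see [6,15]).** *For every $q$ there is an $h_0$ such that every graph with no $K_q$ minor has a tree-decomposition with adhesion sets of size at most $h_0$, in which every torso is $h_0$-nearly embeddable after deleting at most $h_0$ nodes. For fixed $q$, the decomposition, the deleted nodes and the embeddings can be found in polynomial time.*

**Theorem 10 ([23, Section 5]; see also [8]).** *Let $X\subseteq V(H)$, and consider a clique model in $H$ with at least $3|X|$ branch sets. Suppose no separation $(A,B)$ of order less than $|X|$ has $X\subseteq A$ and a branch set contained in $B\setminus A$. Then $H$ has a clique model rooted at $X$.*

From now on $r$ is fixed and $(G,I)$ has no $\Gamma_r$ minor. Let $p$ be the number of edges of $\Gamma_r$, and let $\theta=4p^2$.

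**Lemma 11.** *Let $H$ be a subgraph of $G$ with a clique model rooted at $W$, where $|W|=3\theta$. One can find in polynomial time a set $Z$ with $|Z|\le\theta-2$, and pairwise disjoint and nonadjacent sets $C_1,\dots,C_m\subseteq V(H)\setminus Z$, such that*

- *each $C_i$ has at most one neighbor outside $Z$, and fewer than $\theta$ nodes in $W$;*
- *every marked edge of $H$ has an end in $Z\cup C_1\cup\dots\cup C_m$.*

*Proof:* Call a separation $(A,B)$ of order less than $\theta$ *small* if $|A\cap W|<\theta$. If $B\setminus A$ contains a branch set, every branch set that meets $A$ also meets the separator. Hence:

($*$) A separation of order less than $\theta$ is small if $B\setminus A$ contains a branch set. In particular, it is small if $|W\setminus B|\le2\theta$.

Call $X$ *free* if no small separation of order less than $|X|$ has $X\subseteq A$. Among the matchings of at most $p$ marked edges whose set of ends is free, choose a maximal one $M$. Let $X$ be its set of ends.

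If $|M|=p$, then ($*$) and Theorem 10 give a clique model rooted at $X$. Identify $M$ with the edges of $\Gamma_r$, and merge the branch sets that correspond to the same node of $\Gamma_r$. This gives a $\Gamma_r$ minor. So $s:=|X|\le2p-2$.

Let $\mathcal S$ be the set of small separations of order at most $s+1$ with $X\subseteq A$. Order it by $(A,B)\le(A',B')$ if $A\subseteq A'$ and $B\supseteq B'$. Every marked edge $uv$ has both ends in $A$ for some member of $\mathcal S$. If $uv$ meets $X$, take $(X\cup\{u,v\},V(H))$. Otherwise use the maximality of $M$.

The *join* $(A\cup A',B\cap B')$ and the *meet* $(A\cap A',B\cup B')$ of two members have the same total order as those members. The meet has order at least $s$, since $X$ is free. By ($*$), the join belongs to $\mathcal S$ whenever its order is at most $s+1$.

Let $(A_0,B_0)$ be maximal among the members of order $s$, one of which is $(X,V(H))$. Its join with any member is in $\mathcal S$, so it lies below every maximal member of $\mathcal S$. The join of two distinct maximal members has order at least $s+2$. Their meet therefore has order $s$ and equals $(A_0,B_0)$. Consequently, each node of $A_0\cap B_0$ is missing from the separator of at most one maximal member.

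Let $Z$ be the union of $A_0\cap B_0$ and these at most $s$ exceptional separators. Then $|Z|\le s(s+2)\le\theta-2$, and the separator of every maximal member has at most one node outside $Z$.

A *piece* is a nonempty connected set $C\subseteq V(H)\setminus Z$ with $|N(C)\setminus Z|\le1$ and $|C\cap W|<\theta$. A marked edge with no end in $Z$ has an end in $A\setminus(B\cup Z)$ for some maximal member $(A,B)$. The component of this set containing that end is a piece.

Suppose two pieces intersect or are adjacent, and neither contains the other. Then each contains the other's unique neighbor outside $Z$. So their union has all its neighbors in $Z$, and by ($*$) it is a piece. Thus the maximal pieces are disjoint and nonadjacent, and we take them as the sets $C_i$.

Every piece is a component of $H-Z$, or of $H-Z-v$ for some $v$. So we can find $Z$ and the $C_i$ by trying all sets of size at most $\theta-2$. □

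**Theorem 12.** *There is an $h$, depending only on $r$, for which one can find in polynomial time a rooted tree-decomposition of $G$ with bags $V_t$, and sets $Z_t\subseteq V_t$, as follows. The adhesion sets and the sets $Z_t$ have size at most $h$, the set $Z_t$ contains the adhesion set of $t$ with its parent, and each $t$ is of one of two types.*

*(A) Every marked edge inside $V_t$ has an end in $Z_t$, and every adhesion set of $t$ has at most one node outside $Z_t$.*

*(B) The torso of $V_t$, minus $Z_t$, is $h$-nearly embeddable, and such an embedding is given.*

*Proof:* Given an induced subgraph $H$ and a set $W_0$ of fewer than $3\theta$ of its nodes, we decompose $H$ so that $W_0\subseteq Z_t$ at the root. We start with $(G,\emptyset)$. If $|V(H)|\le3\theta$, we use one bag with $Z_t=V(H)$. Otherwise we extend $W_0$ to a set $W$ of size $3\theta$.

We first remove the clique minors that can be separated from $W$, as Grohe and Marx do [16]. We maintain a graph $H'$, initially $H$, such that

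- $W\subseteq V(H')\subseteq V(H)$, and $H'$ contains $H[V(H')]$;
- $H'$ is a minor of $H$ in which each node lies in its own branch set;
- for each component $C$ of $H-V(H')$, the set $N_H(C)$ is a clique of $H'$ with fewer than $3\theta$ nodes.

Suppose $H'$ has a clique model with $12\theta$ branch sets. Look for a separation $(A,B)$ of $H'$ of order less than $3\theta$, with $W\subseteq A$ and a branch set in $B\setminus A$. If there is none, Theorem 10 gives a clique model rooted at $W$ in $H'$, hence in $H$, and we stop.

Otherwise take such a separation of minimum order. At least $9\theta$ branch sets lie in $B\setminus A$. By minimality, Theorem 10 applies to them and to $A\cap B$ in $H'[B]$. So we may replace $H'$ by $H'[A]$ with a clique added on $A\cap B$. The three properties persist, since every new component of $H-V(H')$ has its neighbors in $A\cap B$. As $H'$ loses a node in each step, we end in one of two cases.

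*Case 1: $H'$ has no $K_{12\theta}$ minor.* Apply Theorem 9 to $H'$ and root the decomposition. Add $W$ to every bag. Let $Z_t$ consist of $W$, the nodes deleted from the torso, and the adhesion set with the parent. For each component $C$ of $H-V(H')$, recurse on $(H[C\cup N(C)],N(C))$, and attach the result below a bag containing the clique $N(C)$. The bags obtained from $H'$ are of type (B).

*Case 2: $H$ has a clique model rooted at $W$.* Apply Lemma 11. The root bag is $W\cup(V(H)\setminus\bigcup_iC_i)$, with $Z_t=Z\cup W$. For each $C_i\not\subseteq W$, recurse on $H[C_i\cup N(C_i)]$ with the set $N(C_i)\cup(C_i\cap W)$, which has fewer than $2\theta$ nodes. The root bag is of type (A).

We can take $h=2h_0+4\theta$, where $h_0$ corresponds to $q=12\theta$. The sets $V(H)\setminus W_0$ of the recursive calls are nonempty, disjoint, and contained in the set $V(H)\setminus W$ of the current call. Since $W\neq W_0$, there are at most $|V|$ calls in total. □

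## 5 The Algorithm

Consider an instance of Theorem 3. A *solution on* a subgraph is an assignment to its nodes that satisfies the relations of its edges.

**Observation 13.** *If a gadget is not active then, for any choice of domains, the restrictions to its scope of the solutions on it form a lattice.*

*Proof:* Add to the gadget a new node $z$ adjacent to the scope. An edge of the gadget that lies in a block containing $z$ is on a cycle through $z$, hence on a path between two nodes of the scope. So it is unmarked. The rest of the gadget hangs from these blocks at single nodes, and only restricts the domains of those nodes. Now apply Observation 4. □

*Proof of Theorem 3.* Take the decomposition of Theorem 12. Let $G_t$ be the graph induced by the nodes that occur in bags at or below $t$, but not in the bag of the parent of $t$.

For each component $C$ of $G_t$ we compute a *table*. It lists the assignments to $N(C)\subseteq Z_t$ that extend to $C$ so that the relations of all edges meeting $C$ hold. We work from the leaves upwards. The tables at the root decide the instance.

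Fix $t$ and $C$, and enumerate the polynomially many assignments to $Z_t\cap(C\cup N(C))$. For each of them, check the edges meeting $C$ that have both ends assigned. Turn the edges from $Z_t$ to $C\setminus Z_t$ into restrictions of domains. It remains to decide whether there is a solution on $G[C\setminus Z_t]$.

Let $Y=(C\cap V_t)\setminus Z_t$. We split $G[C\setminus Z_t]$ into a family of gadgets on $Y$. Each edge inside $Y$ is a gadget. So is each component $C'$ of $G[C\setminus V_t]$, together with its edges to $Y$. Such a $C'$ is a component of $G_{t'}$ for a child $t'$, so its table is known. We obtain an equivalent system on $Y$, with scopes of size at most $h$, such that

($**$) each constraint belongs to a gadget, and consists of the restrictions to its scope of the solutions on that gadget, for the current domains.

Constraints with empty scope are checked directly.

*Case 1: $t$ is of type (A).* Every constraint has one variable or belongs to an unmarked edge. Observation 4 decides the system.

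*Case 2: $t$ is of type (B).* The graph $P$ of the system is a subgraph of the torso minus $Z_t$. We treat each component of the incidence graph separately.

Suppose first that the incidence graph is 2-connected. Let $S$ consist of the vortex nodes in $Y$ and the scopes of the constraints that are not lattices. By ($**$) and Observation 13, the gadgets of these constraints are active. By Lemma 8, $(P,S)$ is $w$-thin for a constant $w$. So Theorem 5 decides the system. A system with at most one variable is trivial.

In the remaining case, let $Q$ be an end block of the incidence graph, and let $c$ be its cut node.

- If $c$ is a variable, decide the subsystem $Q$ once for each value of $c$, by shrinking its domain to that value. Remove the values that fail from $D_c$, and remove the tuples that use them. Then delete $Q-c$.
- If $c$ is a constraint with scope $A$, let $A'$ be the part of $A$ in $Q$. For each assignment to $A'$, decide the subsystem $Q$ with $c$ replaced by the constraint on $A'$ that allows only this assignment. Keep the tuples of $c$ whose restrictions to $A'$ succeed, and project them on $A\setminus A'$. Then delete $Q-c$, and merge its gadgets into the gadget of $c$.

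Each of these subsystems has one variable or a 2-connected incidence graph, so it is decided as above. The replaced constraint causes no difficulty: it keeps its gadget, and a relation with one tuple is a lattice.

Both operations preserve solvability, the gadget axioms and ($**$), and they only shrink scopes. So we can repeat them until one block is left. Altogether we make polynomially many calls to Theorem 5. This proves Theorem 3, and with it Theorem 1(i). □

## 6 Hardness

In this section we multiply $x$ and $b$ by $k$. The bounds are then integers, and marked differences are multiples of $k$. An *$a$-switch* is an instance with two terminals whose difference can take exactly the values $0$ and $a$.

For $1\le a\le k$, a triangle $v_0v_1v_2$ gives an $a$-switch with terminals $v_0,v_2$. Mark $v_0v_1$ and require
$$x_{v_1}-x_{v_0}\in[0,k],\qquad x_{v_2}-x_{v_1}\in[a-k,0],\qquad x_{v_2}-x_{v_0}\in[0,a].$$
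For $k=2$ we get a 3-switch from a path $v_0v_1v_2v_3$ with all three differences in $[0,1]$, by adding marked edges $v_0v_2$ and $v_1v_3$ without bounds. These force the three differences to be all 0 or all 1. Both switches stay planar when their terminals are joined.

*Proof of Theorem 1(ii).* Membership in NP follows from Observation 2. Planar 3-coloring is NP-complete [11]. Replace each edge $uv$ of a planar graph by a 3-switch in series with an edge with bounds $[-2,-1]$. The resulting marked graph is planar. If it has a solution, it has an integral one by Observation 2. Then $x_v-x_u\in\{\pm1,\pm2\}$ on every original edge, so the residues modulo 3 form a coloring. Conversely, a coloring with values $0,1,2$ extends to a solution. □

We finish with the two limits on Theorem 1(i) mentioned in the introduction. First, switches for $a_1,\dots,a_n\le k$ in series, closed by an edge of fixed difference, encode subset sum on a series-parallel graph (compare [19]). So the running time cannot be polynomial in $\log k$ unless P = NP.

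Second, the plane graphs with all marked edges on the outer face form a minor-closed class that excludes the fully marked $K_4$. Feasibility is therefore polynomial on this class for every fixed $k$, in contrast with the following.

**Proposition 14.** *For every fixed $k\ge3$, minimizing a linear function over $X(G,b,I)$ is NP-hard for plane graphs with all marked edges on the outer face.*

*Proof:* We first build an $a$-switch for any $a\ge1$. Take a ladder with upper path $p_0,\dots,p_{2a}$ and lower path $q_0,\dots,q_{2a}$, and put $\delta_j=x(p_j)-x(q_j)$. Impose the following, where the upper edges are triangle switches drawn above the ladder.

| | $\delta_j$ | $x(q_j)-x(q_{j-1})$ | $x(p_j)-x(p_{j-1})$ |
|---|---|---|---|
| $j$ odd | $[0,1]$ | $[0,1]$ | $\{0,3\}$ |
| $j$ even | $[-1,0]$ | $0$ | $\{0,-2\}$ |

Each square forces $|\delta_{j-1}|=|\delta_j|\in\{0,1\}$. So $x(p_{2a})-x(p_0)$ takes exactly the values $0$ and $a$.

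Given $B\in\{0,1\}^{m\times n}$ and $d\in\mathbb Z^m$, deciding whether $Bs=d$ for some $s\in\{\pm1\}^n$ is NP-hard, as it includes exact cover. Assume that the first equation is $0=0$, and put $B_{0j}=0$.

For $0\le i\le m$, row $i$ of our graph is a path made of $n$ segments. Segment $j$ has nodes $v_{ijc}$, $i\le c\le2m+2-i$, and its last node is the first node of the next segment. For $i\ge1$, join each $v_{ijc}$ to $v_{i-1,j,c}$ by a *rung*. For $i\ge2$, join the first nodes of rows $i-1$ and $i$ by an edge of difference 0, and their last nodes by an edge of difference $d_i-d_{i-1}$. This graph is plane, with row 0 on the outer face.

Let $\mu_{ijc}$ be $0$ at the first node of the segment, $B_{ij}$ at the last, and $(-1)^c\,2n(m+1-i)$ at the others. Put
$$\begin{aligned}a_{ijc}&=(-1)^c(\mu_{ijc}-\mu_{i,j,c-1})>0,\\ z_{ijc}&=(-1)^c\bigl(x(v_{ijc})-x(v_{i,j,c-1})\bigr),\\ y_{ijc}&=(-1)^c\bigl(x(v_{i-1,j,c})-x(v_{ijc})\bigr).\end{aligned}$$
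Require $|z_{ijc}|\le a_{ijc}$ for $i\ge1$. Require $z_{0jc}=\pm a_{0jc}$, using a $2a_{0jc}$-switch in series with an edge of fixed difference.

Let $\sigma_{jc}$ be the sign of $z_{0jc}$. Since $y_{l,j,c-1}+y_{ljc}=z_{l-1,j,c}-z_{ljc}$, every edge of a row $i\ge1$ gives
$$\sum_{l=1}^i\bigl(\max\{|y_{l,j,c-1}|,1\}+\max\{|y_{ljc}|,1\}\bigr)\ \ge\ \sigma_{jc}(z_{0jc}-z_{ijc})\ \ge\ a_{0jc}-a_{ijc}.\tag4$$
We minimize the sum of all left-hand sides. To make it linear, subdivide each rung into edges with differences $t_1\le0$, $|t_2|\le1$, $t_3\ge0$, and replace $\max\{|y|,1\}$ by $1-t_1+t_3$. It suffices to show that equality can hold throughout (4) exactly when $Bs=d$ is solvable.

Equality means that $z_{ijc}=\sigma_{jc}a_{ijc}$, and that $\sigma_{jc}y\ge1$ for every $y$ in (4). Consecutive edges of a segment of row 1 share a rung, so the signs that occur for a given $j$ have a common value $s_j$. The difference between the two ends of row $i$ is then $\sum_jB_{ij}s_j$. The edges between the ends of the rows now give $Bs=d$.

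Conversely, if $Bs=d$, let $x(v_{ijc})=\sum_{j'<j}B_{ij'}s_{j'}+s_j\mu_{ijc}$. This point is feasible, $z_{ijc}=s_ja_{ijc}$, and $s_jy_{ijc}\ge2n-(n-1)\ge1$. So equality holds in (4). □

We leave open the classification of the minor-closed classes on which linear optimization is polynomial for half-integral $b$.
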